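# A Fully Dynamic Algorithm for Approximating All Breakpoints of a Parametric Selection Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection network has n weighted products and a collection of unit-value orders, each requiring at most r products. Its complete chain of min-cuts is described by one breakpoint per product. We give a deterministic algorithm that keeps *every* breakpoint within a factor 1±ε while orders are inserted and deleted. If the weights and 1/ε are polynomially bounded, the amortized update time is $r^{O(1)}N^{o(1)}/\varepsilon$, where N bounds the number of nodes. A product may belong to any number of orders. For a graph, the breakpoints are the local densities, and the largest is the density of the densest subgraph. The best published update time that we know for that one number is $\varepsilon^{-4}\operatorname{polylog} n$. The exponent of 1/ε in our bound is optimal. This holds unconditionally when all estimates are stored explicitly, and under the k-cycle hypothesis when only the maximum density is wanted.

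**Keywords.** parametric networks, min-cuts, selection, dynamic algorithms, densest subgraph, density decomposition

**AMS(MOS) subject classifications.** 05C21, 05C85, 68W25

## 1. Introduction

A *selection network* has a set V of n products with weights $w_v$, and a multiset E of orders, each a nonempty subset of V. An arc of capacity $\lambda w_v$ goes from the source to each product v. An uncapacitated arc goes from v to each order containing it, and an arc of capacity 1 goes from each order to the target. The min-cuts are nested as λ varies, so each product changes sides at a single *breakpoint* $\lambda_v$ (Gallo, Grigoriadis & Tarjan 1989).

Zhang, Ward & Feng (2004) obtain all breakpoints at once. Their SPM algorithm drops the parametric capacities and balances the flows, after which each node shows its own breakpoint. Tarjan et al. (2006) analyzed related balancing rules. For a fixed network, the convex flow algorithm of Chen et al. (2022) now finds the balanced state in almost-linear time. We ask what it costs to *keep* the chain when the orders change.

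This question has mainly been studied for graphs, with vertices as products and edges as orders. The breakpoints are then the *local densities* (Danisch, Chan & Sozio 2017). For the largest of them, Sawlani & Wang (2020) achieved relative error ε in worst-case update time $O(\varepsilon^{-6}\log^4 n)$. Chekuri & Quanrud (2022) and Chekuri et al. (2024) achieved amortized time $\varepsilon^{-4}\operatorname{polylog} n$. These algorithms keep a nearly balanced state, and Christiansen, van der Hoog & Rotenberg (2025) showed that such states approximate all local densities. On a graph with m edges, these bounds lose to recomputation once ε falls below about $m^{-1/4}$.

### 1.1 Contributions

Let E(S) be the multiset of orders contained in S, and call $|E(S)|/w(S)$ the *density* of S.

**Main Theorem.** *Fix a constant c. Let the weights be fixed numbers in $[1,n^c]$, and let $n^{-c}\le\varepsilon\le 1/2$. Suppose each order has at most r products, and $n+|E|\le N$ at all times. There is a deterministic algorithm that starts with no orders and processes any t insertions and deletions in total time*
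$$(n+t/\varepsilon)\,r^{O(1)}N^{o(1)}.$$
*After each update:*

*a) it holds an array of estimates with $(1-\varepsilon)\lambda_v\le\hat\lambda_v\le(1+\varepsilon)\lambda_v$ for all v;*

*b) given any λ ≥ 0, it returns the maximum-flow value at λ within a factor 1±ε, in time O(log N);*

*c) on request, if E is nonempty, it returns a set S whose density is at least 1−ε times the maximum, in time $|E(S)|\,rN^{o(1)}$.*

For simple graphs, the theorem gives all local densities in amortized time $n^{o(1)}/\varepsilon$. This is polynomially faster than the earlier bounds whenever ε is polynomially small. It beats recomputation down to $\varepsilon=m^{-1+o(1)}$, provided m is polynomially related to n. Appendix A gives the matching lower bounds. For constant ε the earlier algorithms remain faster, since their overhead is polylogarithmic. They also maintain a flow, which ours does not.

We adjust node heights with the min-ratio cut structure of van den Brand et al. (2024). Using it to minimize an energy whose arc flows are inversely proportional to height differences is due to Li (2026) and Li & Wice (2026), who solve static problems. We also borrow their averaging over level sets, along with the level-growing argument familiar from dynamic orientations. The following three ingredients give the dynamic bound.

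1. A coarse balance condition on cuts determines the breakpoint of *every* order to relative error O(ε) (Section 2.2).
2. The arc law has an exponential tail, so a product of high degree can treat its distant orders in aggregate (Section 2.3).
3. Orders enter and leave gradually. By the first ingredient, an update then adds energy of order 1/ε, although the energy scale of one order is 1/ε² (Sections 2.4 and 2.5).

### 1.2 Basic Concepts and One Tool

**Balanced state.** We allow order e a *demand* $a_e\in(0,1]$ as its target capacity. A *state* is a set of flows $f_{ve}\ge0$, for $v\in e$, with $\sum_v f_{ve}=a_e$. Let $f^*$ minimize $\sum_v (x_v^*)^2/w_v$, where $x^*_v=\sum_e f^*_{ve}$. Put
$$\lambda_v=x^*_v/w_v,\qquad \lambda_e=\min_{v\in e}\lambda_v .$$
Optimality gives the stopping condition of Zhang, Ward & Feng (see also Fujishige 1980).

**Property A.** If $f^*_{ve}>0$, then $\lambda_v=\lambda_e$.

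The best cut with exactly the products S on the target side has capacity $\lambda w(S)+a(E)-a(E(S))$. Now $a(E(S))\le x^*(S)$, with equality for $S=\{v:\lambda_v\ge\lambda\}$ by Property A. So that set gives a min-cut, and the $\lambda_v$ are the breakpoints. It also follows that the maximum density is $\max_v\lambda_v$, and that
$$\text{max-flow}(\lambda)=\sum_v w_v\min\{\lambda,\lambda_v\},\qquad \lambda_v=\max_{e\ni v}\lambda_e. \tag{1.1}$$
An empty maximum is 0. With $W=\max_v w_v$, we have $a_e/(rW)\le\lambda_e\le N$.

**Min-ratio cut structure** (van den Brand et al. 2024, Definition 5.2 and Theorem 5.4, as restated by Li & Wice 2026, Section 4.1). Consider an undirected graph on O(N) nodes. It has edge weights $\bar u\in[1/U,U]$, node gradients $\bar g\in[-U,U]$ summing to zero, and node potentials y. Let $U=N^{O(1)}$, and fix a threshold Δ > 0. For some $\alpha=N^{o(1)}$, a deterministic structure supports the following in amortized time $N^{o(1)}$ per operation.

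- It inserts or deletes an edge, transfers gradient between two nodes, or returns the potential of a node.
- It maintains numbers $g_0\le0<u_0$ and an implicit node set C with $\bar g(C)=g_0$ and $\bar u(\partial C)\le u_0$. They satisfy $g_0/u_0\le\alpha^{-1}\min_Z\bar g(Z)/\bar u(\partial Z)$.
- A *toggle* adds a given amount in $(0,1/u_0]$ to y on C. It then *reports* a set of edges. This set includes each edge pq for which $\bar u_{pq}(y_p-y_q)$ has changed by at least Δ since the edge was inserted or last reported.

A sequence of τ toggles produces at most $\tau N^{o(1)}/\Delta$ reports.

Section 2 proves the Main Theorem. Section 3 applies it to non-bipartite networks and directed densities, and Section 4 lists open questions.

## 2. A Dynamic Algorithm that Keeps All Breakpoints Within Relative Error ε

We work in phases. A phase that begins with m orders starts from the empty network, inserts those orders, and then serves n+m updates. The restarts multiply the number of updates by a constant. So it suffices to treat one phase. After doubling N, we may assume that N bounds both n and the number of insertions in the phase, and that N = O(n+m).

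We prove error factors $\exp(\pm3\varepsilon)$, assuming that 1/ε is an integer. Rescaling ε then gives the theorem. Set
$$k=\lfloor\log_2N\rfloor+1,\qquad L=300(r+k^2)/\varepsilon,\qquad K=L^2.$$
At any time, one order may have its demand in [ε,1], and all others have demand 1.

### 2.1 Replacing flows by heights

Every product and every order q has a real *height* $Y_q$. From now on an *arc* is a pair (v,e) with $v\in e$, and its *gap* is $d=Y_v-Y_e$. The heights determine a supply $x_v=w_v\exp(Y_v/K)$ at each product, and a nominal flow on each arc:
$$\varphi(d)=\begin{cases}4,& d\le1,\\ 4/d,&1\le d\le L,\\ (4/L)\exp(1-d/L),& d\ge L.\end{cases}$$
Note that $d\,\varphi(d)\le4$ for all d. Let $B(d)=\int_d^\infty\varphi$. Then B is decreasing, $B(d)\ge\max\{0,-d\}$, and $B(0)=8+4\ln L$. The *energy* is
$$\mathcal E(Y)=K\sum_v x_v-\sum_e a_eY_e+\sum_{(v,e)}B(Y_v-Y_e).$$
Its gradient g measures the imbalance of the nominal flows:
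$$g_v=x_v-\sum_{e\ni v}\varphi_{ve},\qquad g_e=\sum_{v\in e}\varphi_{ve}-a_e .$$

For a set Z of products and orders, let $\varphi(\partial Z)$ be the total nominal flow on arcs with exactly one end in Z. Let x(Z) be the total supply of the products in Z. The heights are *settled* if they have the following property.

**Property B.** For every Z,
$$|g(Z)|\le\tfrac12\varphi(\partial Z)+\frac{|Z|+x(Z)}{L}. \tag{2.1}$$

### 2.2 Deriving the breakpoints from settled heights

In this subsection the heights are settled, $e_0$ is an order of demand a, and $\delta=\varepsilon/(4a)\le1/4$. Any set P of orders containing $e_0$ satisfies $|P|\le a(P)+1\le2a(P)/a$. Therefore
$$33r|P|/L\le\delta\,a(P). \tag{2.2}$$

**Lemma 1.** *Let $X\subseteq V$ meet $e_0$. There are a nonempty $S\subseteq X$ and a set P′ of orders, each with $\emptyset\ne e\cap X\subseteq S$, such that*
$$a(P')/w(S)\ge\exp(Y_{e_0}/K-\varepsilon/a).$$

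**Proof.** Consider only orders that meet X. Let $\hat Y_e$ be any numbers with $|\hat Y_e-Y_e|\le L$. (This freedom is used in Section 2.6.) Put $\theta_i=\hat Y_{e_0}-i(k+3)L$, and let $M_i$ be the set of orders with $\hat Y_e\ge\theta_i$. Since $|M_0|\ge1$ and $2^k>N$, some i<k has $|M_{i+1}|\le2|M_i|$.

For $\theta\in[\theta_i-2L,\theta_i-L]$ define
$$P=\{e:Y_e\ge\theta\},\qquad S=\{v\in X: Y_v\ge\theta\text{ and }v\text{ lies in an order of }P\}.$$
Then $e_0\in M_i\subseteq P\subseteq M_{i+1}$. Let $\Phi_1$ be the nominal flow on arcs with $v\in S$, $e\notin P$. Let $\Phi_2$ be the nominal flow on arcs with $e\in P$, $v\notin S$.

An arc counted in $\Phi_1$ has $Y_e<\theta\le Y_v$. If $e\notin M_{i+1}$, its gap is at least kL, so its flow is at most 11/(LN). Such arcs contribute at most 11r/L in total. Any other arc is counted for a set of θ of measure at most its gap, so its average contribution is at most 4/L. We may therefore fix θ with
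$$\Phi_1\le(4r|M_{i+1}|+11r)/L\le19r|P|/L.$$

Let P′ consist of the orders in P with $e\cap X\subseteq S$, and let $\beta=|P\setminus P'|$. Each order of $P\setminus P'$ contains a product with $Y_v<\theta\le Y_e$. Hence $\Phi_2\ge4\beta$.

Apply (2.1) to $Z=P\cup S$, for which $g(Z)=x(S)-a(P)+\Phi_2-\Phi_1$ and $|Z|\le2r|P|$. With (2.2), this gives
$$(1-1/L)\,x(S)-a(P)+2\beta\le\tfrac32\Phi_1+|Z|/L\le\delta\,a(P).$$
Since $a(P)\le a(P')+\beta$, we obtain
$$(1-1/L)\,x(S)+(1-\delta)\beta\le(1+\delta)\,a(P'). \tag{2.3}$$
In particular $\beta\le2|P'|$. Thus $|P'|\ge|P|/3$, and S is nonempty.

Finally, $x(S)\ge w(S)\exp(\theta/K)$, and $\theta\ge Y_{e_0}-3k^2L\ge Y_{e_0}-K\varepsilon/2$. Also $(1-1/L)/(1+\delta)\ge\exp(-\varepsilon/(2a))$. The claim follows from (2.3). ∎

**Accuracy Theorem.** *If the heights are settled, every order e satisfies*
$$|Y_e/K-\ln\lambda_e|\le\varepsilon/a_e .$$

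**Proof.** Take $e=e_0$ and write $\lambda=\lambda_{e_0}$.

For the upper bound on $Y_{e_0}$, apply Lemma 1 with $X=\{v:\lambda_v\le\lambda\}$. By Property A, an order meeting X draws all its $f^*$-flow from X. So $a(P')\le x^*(S)\le\lambda w(S)$, which gives the bound.

For the lower bound, let $X=\{v:\lambda_v\ge\lambda\}$, so that $e_0\subseteq X$. Put $\theta_i=Y_{e_0}+iL$ and $M_i=\{e\subseteq X:Y_e\le\theta_i\}$. Again some i<k has $|M_{i+1}|\le2|M_i|$. For $\theta\in[\theta_i,\theta_{i+1}]$ define
$$P=\{e\subseteq X:Y_e\le\theta\},\qquad S=\{v:Y_v\le\theta\text{ and }v\text{ lies in an order of }P\}.$$
Define $\Phi_1$ and $\Phi_2$ as before, counting arcs of all orders. An arc counted in $\Phi_2$ has $e\in M_{i+1}$ and $Y_e\le\theta<Y_v$. By averaging, we may fix θ with $\Phi_2\le4r|M_{i+1}|/L\le8r|P|/L$. Applying (2.1) to $-g(P\cup S)$ and using (2.2),
$$a(P)+\tfrac12\Phi_1\le(1+1/L)\,x(S)+\delta\,a(P). \tag{2.4}$$

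Let $P^+$ consist of P and all orders contained in X that meet S. An order of $P^+\setminus P$ has an arc of negative gap counted in $\Phi_1$. So the left side of (2.4) is at least $a(P^+)$.

By Property A, the products of S send $f^*$-flow only to orders contained in X. Hence $a(P^+)\ge x^*(S)\ge\lambda w(S)$, and so $x(S)\le\exp(\theta/K)\,a(P^+)/\lambda$. Substitute this into (2.4) and divide by $a(P^+)>0$:
$$\lambda\le\frac{1+1/L}{1-\delta}\exp(\theta/K)\le\exp(Y_{e_0}/K+\varepsilon/a).$$
The last step uses $\theta\le Y_{e_0}+kL$ and $1/(1-\delta)\le\exp(4\delta/3)$. ∎

### 2.3 The rules for altering the heights

We cannot afford to revisit all arcs of a product each time it moves, so only some arcs are represented individually. Set
$$\kappa=\frac1{20\alpha},\qquad T=\ln\frac{11r}{\kappa},\qquad Q=\exp(T+4),\qquad\Delta=\frac{\kappa}{100Q}.$$
Both Q and 1/Δ are at most $rN^{o(1)}$.

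Each node q has a *record* $\hat Y_q$, which will stay within L of $Y_q$. An arc is *open* if $\hat Y_v-\hat Y_e\le(T+2)L$, and *closed* otherwise. An open arc has gap at most (T+4)L. A closed arc has gap above TL, and hence flow at most $\kappa/(rL)$. The total flow on the closed arcs at v factors:
$$R_v=\frac4L\exp(1-Y_v/L)\sum_{(v,e)\text{ closed}}\exp(Y_e/L). \tag{2.5}$$
Each product keeps its orders in a balanced search tree, sorted by record, with subtree sums of $\exp(\hat Y_e/L)$.

**The derived graph.** Its nodes are the products, the orders, and a root o. Each edge has a *weight* u and a *force*. The force is added to the gradient of the first end and subtracted from that of the second.

| Edge | Weight | Force |
|---|---|---|
| order e to o | $1/L$ | $-a_e$ |
| product v to o | $(1+x_v)/L+R_v$ | $x_v-R_v$ |
| e to v, for an open arc | $\varphi_{ve}$ | $\varphi_{ve}$ |

We keep this graph in the min-ratio cut structure. The height $Y_q$ is $y_q-y_o$ plus a stored offset. The offset lets us assign any height to a node that has no arcs, and we reset its record when we do so. Nodes reserved for absent orders keep their root edge, with force 0.

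The structure holds the weight $\bar u$ and the force that each edge had when it was last *read*. To read an edge, we query the heights of its ends, recompute both numbers, and reinsert it. In this computation (2.5) is evaluated with the records of the orders. We read every reported edge, with two additional rules.

1. When the root edge of an order e is read, set $\hat Y_e=Y_e$. Update the trees of its products, open or close its arcs as needed, and read the root edges of its products.
2. When the root edge of a product v is read and $|Y_v-\hat Y_v|\ge L/2$, first set $\hat Y_v=Y_v$. Use the tree of v to find the arcs whose status changes, and open or close them.

Rule 2 changes no other record, so the rules do not cascade.

**Settle:** While $g_0/u_0\le-1/(4\alpha)$, toggle by $\Delta/u_0$ and read the reported edges.

**Lemma 2.** *The records stay within L of the heights. Each toggle lowers the energy by at least Δ/(5α). When Settle stops, the heights are settled.*

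**Proof.** A toggle changes $\bar u_{pq}(y_p-y_q)$ by at most Δ on any edge. So even during a toggle, this quantity is within 2Δ of its value at the last reading. Root edges have weight at least 1/L, so each height is within 2ΔL of its value at the last reading of its root edge. With rules 1 and 2, this proves the first claim.

It follows that $x_v$ and $R_v$ are within factors $\exp(\pm2\Delta/L)$ and $\exp(\pm4\Delta)$ of the values used at that reading. On gaps at most (T+4)L, the function 1/φ is Q-Lipschitz. So the flow of an open arc is within a factor 1±3QΔ of its stored value. The table omits one part of the gradient, namely the flow of closed arcs at an order. That part is at most κ/L, which is κ times the weight of the order's root edge. Consequently, for every set Z not containing o,
$$|g(Z)-\bar g(Z)|\le\kappa\,\bar u(\partial Z),\qquad (1-\kappa)u\le\bar u\le(1+\kappa)u. \tag{2.6}$$
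These estimates leave room to compute all weights, forces and sums in floating point with O(log N) bits.

A toggle raises the heights on C if $o\notin C$, and lowers them on the complement of C otherwise. By (2.6), the derivative of the energy along the toggle is at most $g_0+\kappa u_0\le-u_0/(5\alpha)$. This proves the second claim.

When Settle stops, every set has ratio above −1/4. Applying this to Z and its complement gives $|\bar g(Z)|\le\bar u(\partial Z)/4$. By (2.6), $|g(Z)|\le u(\partial Z)/2$. A closed arc at a product of Z either leaves Z or ends at an order of Z, and the closed arcs at one order carry at most 1/L in total. Thus
$$u(\partial Z)\le\varphi(\partial Z)+(2|Z|+x(Z))/L,$$
and (2.1) follows. ∎

**Lemma 3.** *A run with τ toggles and σ other steps (adding an order, removing an order, or changing a demand) takes time $(N+\tau+\sigma)\,r^{O(1)}N^{o(1)}$.*

**Proof.** There are at most $\tau N^{o(1)}/\Delta$ reports. Each report or other step costs O(r) operations on the data structures, apart from the arcs opened or closed by rule 2. Every closing follows an opening or an insertion of the same arc, so we need only count the openings under rule 2.

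These occur when $\hat Y_v$ drops, by an amount between L/2 and L. Consider the interval since $\hat Y_v$ was previously set. If the order of an opened arc had its record set during the interval, charge the opening to that event. Each such event is charged at most r times.

Let j be the number of other opened arcs. Throughout the interval they were closed and had gap at most (T+5)L, so each carried flow at least 4/(QL). The stored weight of the root edge of v was therefore at least j/(QL) during every toggle of the interval. These toggles moved $Y_v$ by at least L/2. So the total of weight times movement on this edge is at least j/(2Q).

One toggle contributes at most Δ to this total, summed over all edges. Hence the numbers j add up to at most $2Q\Delta\tau\le\tau$. ∎

### 2.4 Inserting and deleting an order

Let $Y_{\min}=-K\ln(KW)$. A product at this height has $Kx_v\le1$. All products start at $Y_{\min}$, and these heights are settled.

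**Insertion of e:**

*Step 1.* Set $Y_v=Y_{\min}$ for each $v\in e$ that lies in no other order. Add e with height $Y_{\min}$ and demand ε. Run Settle.

*Step 2.* Raise $a_e$ to 1 in increments of 1/L, running Settle after each.

**Deletion of e:**

*Step 1.* Lower $a_e$ to ε in decrements of 1/L, running Settle after each.

*Step 2.* Remove e and run Settle.

The arcs of a new order have nonnegative gaps. To see this, suppose a product v lies in an existing order e′ and has $Y_v<Y_{\min}$. The Accuracy Theorem gives $Y_{e'}\ge-K(\ln(rW)+\varepsilon)\ge Y_{\min}$, so $\varphi_{ve'}=4$. Then (2.1) for Z={v} gives $2\le x_v+(1+x_v)/L$. This contradicts $x_v<1/K$.

### 2.5 The convergence of the algorithm and its cost

**Convergence Theorem.** *Every call of Settle stops. The total number of toggles in t updates is $(n+t/\varepsilon)\,r^{O(1)}N^{o(1)}$.*

**Proof.** We compare the energy with
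$$\mathcal E_0(Y)=K\sum_v w_v\exp(Y_v/K)-\sum_e a_e\min_{v\in e}Y_v .$$
Since $B(d)\ge\max\{0,-d\}$, we have $\mathcal E\ge\mathcal E_0$.

The function $\mathcal E_0$ is minimized at $Y^*_v=K\ln\lambda_v$, where a product in no order has height −∞ and contributes 0. Indeed, $\sum_e a_e\min_{v\in e}Y_v\le\sum_v x^*_vY_v$, with equality at $Y^*$ by Property A. Moreover $Y_v^*$ minimizes $Kw_v\exp(Y_v/K)-x_v^*Y_v$.

Let $\mathcal E^*$ be the minimum of $\mathcal E_0$, and put $G=\mathcal E-\mathcal E^*\ge0$. Initially G ≤ n, and each toggle lowers G by at least Δ/(5α). We bound the increases caused by one update of an order e. Write $\mathcal E^*(a)$ and $\lambda_e(a)$ for the values when e has demand a, with a=0 meaning that e is absent. Evaluating the function for a at the minimizer for a′>0 gives
$$\mathcal E^*(a)\le\mathcal E^*(a')+(a'-a)K\ln\lambda_e(a'). \tag{2.7}$$

*Changing the demand.* A change from a to $a'=a\pm1/L$ is made at settled heights, and it changes $\mathcal E$ by $-(a'-a)Y_e$. By (2.7) and the Accuracy Theorem, G rises by at most
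$$(a'-a)\bigl(K\ln\lambda_e(a')-Y_e\bigr)\le\pm L\bigl(\ln\lambda_e(a')-\ln\lambda_e(a)\bigr)+\frac{K\varepsilon}{La}.$$
The sign is the same throughout an update, so the first terms telescope to O(L log N). The second terms form a harmonic sum, which is O(Kε log N).

*Adding the order.* The new gaps are nonnegative, so $\mathcal E$ rises by at most $r-\varepsilon Y_{\min}+rB(0)$. By (2.7), $\mathcal E^*$ falls by at most $\varepsilon K\ln N$.

*Removing the order.* Here $\mathcal E$ rises by at most $\varepsilon Y_e$, which is at most $\varepsilon K(\ln N+1)$ by the Accuracy Theorem. Take the minimizer for a=0, and raise to $Y_{\min}$ every product of e that lies below $Y_{\min}$. This shows $\mathcal E^*(\varepsilon)\le\mathcal E^*(0)+r-\varepsilon Y_{\min}$.

Altogether, one update raises G by
$$O(K\varepsilon\log N)=O\bigl((r+k^2)^2\,\varepsilon^{-1}\log N\bigr).$$
Dividing the initial value and the total increase by Δ/(5α) gives the bound on toggles.

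It remains to check the size requirement of the min-ratio cut structure. The bounds above hold for every initial part of a phase, so $\mathcal E\le N^{O(1)}$ at all times. If $\xi=\max_v x_v\ge1$, then $\mathcal E\ge\mathcal E_0\ge K\xi-NK\ln\xi$, because all $w_v\ge1$. So $\xi\le N^{O(1)}$. All weights and gradients are thus polynomially bounded, and all weights are at least 1/(QL). ∎

### 2.6 The completeness of the output

An update has O(L) steps other than toggles. Lemma 3 and the Convergence Theorem therefore give the running time of the Main Theorem. Between updates all demands are 1 and the heights are settled. We now supply the three outputs.

a) Put $\hat\lambda_v=\max_{e\ni v}\exp(\hat Y_e/K)$. It is read from the tree of v whenever that tree changes. By (1.1) and the Accuracy Theorem, it is within a factor $\exp(\pm2\varepsilon)$ of $\lambda_v$.

b) Keep the products in a search tree sorted by $\hat\lambda_v$, with subtree sums of $w_v$ and $w_v\hat\lambda_v$. One search evaluates $\sum_v w_v\min\{\lambda,\hat\lambda_v\}$, which approximates the maximum flow by (1.1).

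c) Keep all orders sorted by record, and let $e_0$ have the largest record. Then $\exp(Y_{e_0}/K)\ge\exp(-2\varepsilon)\max_v\lambda_v$. Follow the proof of Lemma 1 with X=V. Scan the orders to find the first i with $|M_{i+1}|\le2|M_i|$, and query the heights of the orders in $M_{i+1}$ and of their products.

The sets P, S and P′ only grow as θ decreases. So one sweep finds a θ for which the inequality of Lemma 1 holds and $|P'|\ge|P|/3$. Since $P'\subseteq E(S)$, the density of S is at least $\exp(-3\varepsilon)\max_v\lambda_v$. Since $|M_{i+1}|\le6|E(S)|$, the time is as claimed.

This proves the Main Theorem. ∎

## 3. Extension to General Networks and to Directed Densities

Consider a network with n nonterminal nodes and arbitrary arcs of integer capacity $c_{uv}$ between them. At node v, let the source capacity minus the target capacity be $\lambda-b_v$, with $b_v$ an integer. Its breakpoints form the minimizer of
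$$\tfrac12\sum_v(z_v-b_v)^2+\sum_{(u,v)}c_{uv}\max\{z_v-z_u,0\},$$
which is the total variation denoising problem (Hochbaum 2001).

**Corollary 1.** *Suppose that at all times $|b_v|\le D$ and $\sum_u c_{uv}\le D$ for every v. Let the integer D and 1/ε be polynomially bounded in n, with ε ≤ 1. After a setup that costs O(nD) updates, all breakpoints can be maintained deterministically within ±ε. The amortized time is $Dn^{o(1)}/\varepsilon$ per unit change of a $c_{uv}$ or a $b_v$.*

**Proof.** Use unit weights. Create $c_{uv}$ orders {u,v} for each arc, and $2D+b_v-\sum_u c_{uv}\ge0$ orders {v} for each node. Then
$$|E(S)|-(\lambda+2D)|S|=b(S)-\lambda|S|-\sum_{u\notin S,\ v\in S}c_{uv}.$$
Up to a term independent of S, the right side is minus the capacity of the cut with target side S. So the breakpoints are shifted by 2D. Assigning each order {u,v} to the head v of its arc loads every product by at most 3D, so the shifted breakpoints lie in [0,3D]. A unit change affects at most two orders. Apply the Main Theorem with accuracy ε/(3D). ∎

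The *directed density* of a digraph is the maximum of $m(S,S')/\sqrt{|S||S'|}$, where m(S,S′) counts the arcs from S to S′.

**Corollary 2.** *For polynomially bounded 1/ε, the directed density of an initially empty simple digraph can be maintained deterministically within a factor 1±ε. The total time for t arc insertions and deletions is $(n+t)\,n^{o(1)}\varepsilon^{-3/2}$.*

**Proof.** We guess the ratio of the two set sizes, following Charikar (2000) and Sawlani & Wang (2020). For $z\in[n^{-1/2},n^{1/2}]$, give each vertex a tail copy of weight $z\sqrt n$ and a head copy of weight $\sqrt n/z$. Each arc is an order on the corresponding two copies. Multiplied by $2\sqrt n$, the density of the pair (S,S′) is
$$\frac{m(S,S')}{\sqrt{|S||S'|}\,\cosh\ln(z/z^*)},\qquad z^*=\sqrt{|S'|/|S|}.$$
Since $1\le\cosh s\le1+\varepsilon$ for $|s|\le\sqrt\varepsilon$, a geometric grid of $O(\varepsilon^{-1/2}\log n)$ values of z suffices. Report the largest estimate, and rescale ε. ∎

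## 4. Conclusions and Future Work

For unit-value orders of bounded size, all breakpoints of a changing selection network can be kept to relative error ε in amortized time $N^{o(1)}/\varepsilon$. Under the k-cycle hypothesis, the largest breakpoint alone already requires this dependence on ε.

Three questions remain. Can $N^{o(1)}$ be replaced by a polylogarithmic factor? Can the bound be made to hold for each single update? Can orders of widely different values be handled at the same cost? At present, an order of integer value a counts as a separate orders.

## References

Alon, N., Yuster, R., & Zwick, U. (1995), Color-Coding, J. ACM 42, 844–856.

Ancona, B., Henzinger, M., Roditty, L., Vassilevska Williams, V., & Wein, N. (2019), Algorithms and Hardness for Diameter in Dynamic Graphs, ICALP.

van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Meierhans, S., Probst Gutenberg, M., & Sachdeva, S. (2024), Almost-Linear Time Algorithms for Decremental Graphs: Min-Cost Flow and More via Duality, FOCS; arXiv:2407.10830.

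Charikar, M. (2000), Greedy Approximation Algorithms for Finding Dense Components in a Graph, APPROX.

Chekuri, C., Christiansen, A.B., Holm, J., van der Hoog, I., Quanrud, K., Rotenberg, E., & Schwiegelshohn, C. (2024), Adaptive Out-Orientations with Applications, SODA; arXiv:2310.18146.

Chekuri, C., & Quanrud, K. (2022), (1−ε)-Approximate Fully Dynamic Densest Subgraph: Linear Space and Faster Update Time, arXiv:2210.02611.

Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., & Sachdeva, S. (2022), Maximum Flow and Minimum-Cost Flow in Almost-Linear Time, FOCS; arXiv:2203.00671.

Christiansen, A.B., van der Hoog, I., & Rotenberg, E. (2025), Local Density and Its Distributed Approximation, STACS.

Danisch, M., Chan, T-H.H., & Sozio, M. (2017), Large Scale Density-Friendly Graph Decomposition via Convex Programming, WWW.

Fujishige, S. (1980), Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector, Math. Oper. Res. 5, 186–196.

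Gallo, G., Grigoriadis, M.D., & Tarjan, R.E. (1989), A Fast Parametric Maximum Flow Algorithm and Applications, SIAM J. Computing 18, 30–55.

Henzinger, M., Paz, A., & Sricharan, A.R. (2022), Fine-Grained Complexity Lower Bounds for Families of Dynamic Graphs, arXiv:2208.07572.

Li, J. (2026), Balancing Weights, Directed Sparsification, and Augmenting Paths, arXiv:2604.14633.

Li, J., & Wice, A. (2026), Maximum Flow Without the Outer IPM, arXiv:2608.17384.

Probst Gutenberg, M., Vassilevska Williams, V., & Wein, N. (2020), New Algorithms and Hardness for Incremental Single-Source Shortest Paths in Directed Graphs, STOC.

Sawlani, S., & Wang, J. (2020), Near-Optimal Fully Dynamic Densest Subgraph, STOC; arXiv:1907.03037.

Tarjan, R., Ward, J., Zhang, B., Zhou, Y., & Mao, J. (2006), Balancing Applied to Maximum Network Flow Problems, ESA, 612–623.

Zhang, B., Ward, J., & Feng, Q. (2004), A Simultaneous Parametric Maximum-Flow Algorithm for Finding the Complete Chain of Solutions, HP Laboratories report HPL-2004-189.

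## Appendix A: Lower Bounds

Both bounds use simple graphs with unit weights.

**Proposition 1.** *Let ε ≤ 1/9 and n ≥ 1/(3ε). Any algorithm that explicitly stores (1±ε)-estimates of all breakpoints needs amortized time Ω(1/ε).*

**Proof.** Let $j=\lfloor1/(3\varepsilon)\rfloor$. On a path with j vertices all breakpoints equal 1−1/j, and on a cycle they equal 1. Since $(1+\varepsilon)(1-1/j)<1-\varepsilon$, each insertion or deletion of the closing edge forces all j estimates to change. ∎

The *k-cycle hypothesis* (Ancona et al. 2019) says that for every η>0 there is a constant k for which directed k-cycles in m-arc graphs cannot be detected in time $O(m^{2-\eta})$. Probst Gutenberg, Vassilevska Williams & Wein (2020) applied it to dynamic path problems through layered graphs, as we do below. Henzinger, Paz & Sricharan (2022) gave polynomial lower bounds for the exact dynamic densest subgraph under a different hypothesis.

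**Proposition 2.** *Let β,γ ≥ 0 be constants with β+γ<1. Suppose that, for all ε ≥ 1/(5n), the maximum density of a graph with O(n) edges can be maintained within 1±ε in amortized update and query time $O(n^\beta\varepsilon^{-\gamma})$. Suppose also that initializing the empty graph takes time $n^{1+o(1)}$. Then the k-cycle hypothesis is false.*

**Proof.** Fix k. Color-coding (Alon, Yuster & Zwick 1995) reduces k-cycle detection to O(log m) instances of the following problem. We are given a layered acyclic graph of size O(m) whose last layer is a copy of the first. We must decide whether some vertex v of the first layer reaches its copy v′.

Replace out-stars by binary trees, so that all out-degrees are at most 2. Add a complete graph on five vertices, oriented with all out-degrees 2. Raise every other out-degree to exactly 2 by adding arcs to distinct vertices of this clique. Insert the underlying undirected graph, which has n=O(m) vertices and 2n edges.

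To test v, insert one more edge from v to the clique and delete one edge from v′ to the clique. There are two cases.

- If v reaches v′, reversing a path from v to v′ makes all out-degrees 2. The maximum density is then at most 2.
- Otherwise, the set R of vertices reachable from v spans 2|R|+1 edges. The maximum density is then at least 2+1/n.

A query with ε=1/(5n) separates the two cases, after which we undo both updates. Testing every v takes O(m) operations. The total time is $m^{1+\beta+\gamma+o(1)}$ for every fixed k, which contradicts the hypothesis. ∎
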